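\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Interpolation with deep neural networks: sharp numbers of neurons at every depth, with and without skip connections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many neurons a feedforward network needs in order to fit arbitrary labels in $\R^{d'}$ at $n$ generic inputs in $\R^d$. If skip connections are allowed, the answer is $\sqrt{2nd'+d^2}-d+O(d')$. This holds for all $n,d,d'$ and for every locally Lipschitz activation that is twice continuously differentiable and not affine on some interval. Thus, for scalar labels, the minimal number of neurons is determined up to an absolute additive constant. For smooth non-polynomial activations we also find the asymptotics at every fixed number $L\ge2$ of hidden layers, whenever $d,d'=o(n)$. In low input dimension the answer is $\sqrt{2nd'L/(L-1)}$ with skip connections and $2\sqrt{nd'}$ without them. The previous necessary and sufficient conditions for general activations were at least a factor of two apart.
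\end{abstract}

\section{Introduction}

The question of how large a network must be to store a data set is nearly as old as the perceptron. \citet{cover1965} answered it for one threshold neuron, and \citet{baum1988} studied one hidden layer. With two or more hidden layers, $N$ neurons can be joined by order $N^2$ weights. Storing $n$ labels in $\R^{d'}$ takes $nd'$ parameters, so one can hope to use only order $\sqrt{nd'}$ neurons.

\citet{madden2024} confirmed this for every activation that is real analytic and not a polynomial near some point. In low input dimension, he showed that about $\sqrt{2nd'}$ neurons are necessary and about $2\sqrt{2nd'}$ are sufficient. A factor of two in neurons is a factor of four in data, and several basic questions lie inside this gap. Does one activation store more than another? Does a third or a tenth hidden layer help? Do skip connections help? Are polynomial activations worse?

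We answer these questions. Call a network \emph{layered} if each layer reads only the preceding one, and \emph{dense} if each layer reads the input and all earlier layers. Every acyclic wiring is contained in a dense one. In low input dimension, and for $d'=o(n)$, the minimal numbers of hidden neurons are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Network & Activation on some interval & Neurons\\
\hline
layered, any depth & smooth, not a polynomial & $2\sqrt{nd'}+O(d')$\\
dense, $L\ge 2$ hidden layers & smooth, not a polynomial & $(1+o(1))\sqrt{2nd'L/(L-1)}$\\
dense, any depth & $C^2$, not affine & $\sqrt{2nd'}+O(d')$\\
\hline
\end{tabular}
\end{center}
For example, the least number of hidden neurons that can fit all real labels at any $n$ distinct points lies between
\[
\sqrt{2n}-5\qquad\text{and}\qquad\sqrt{2n}+20 .
\]
These bounds are the same for tanh, sigmoid, GELU, softplus, ELU, sine, $x^2$, and the squared ReLU.

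\subsection{Results}

The input dimension enters through two quantities. For $L\in\{2,3,\ldots\}\cup\{\infty\}$, let $\mu_L$ be the positive root of
\begin{align}
\label{eq:mu}
\frac12\Big(1-\frac1L\Big)\mu_L^2+d\mu_L=nd',
\qquad\text{so that}\qquad
\mu_\infty=\sqrt{2nd'+d^2}-d .
\end{align}
Also let
\begin{align}
\label{eq:lambda}
\lambda=\min_{\beta\ge d}\Big(\frac{nd'}{\beta}+\beta-d\Big)=
\begin{cases}
2\sqrt{nd'}-d&\text{if }d\le\sqrt{nd'},\\
nd'/d&\text{if }d\ge\sqrt{nd'}.
\end{cases}
\end{align}
First, in Theorem~\ref{thm:necessary}, we count parameters. Up to $O(d')$, a layered network needs $\lambda$ neurons and a dense network with $L$ hidden layers needs $\mu_L$. The rest of the paper shows that these counts are attained.

In Theorem~\ref{thm:three}, we show that a layered network with two hidden layers and $2\sqrt{nd'}+2d'+1$ neurons interpolates at any $n$ distinct inputs. We then use that network as a small component of larger ones. This gives $\lambda$ in Theorem~\ref{thm:layered} and $\mu_L$ in Theorem~\ref{thm:dense}, up to lower order terms.

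Our sharpest result is Theorem~\ref{thm:deep}: a dense network with $\mu_\infty+20d'$ neurons suffices, even for polynomial activations. Theorem~\ref{thm:product} is a variant for neurons that multiply. Finally, Theorem~\ref{thm:summary} collects the matching bounds. In every interpolation result the fit is exact and the labels are unrestricted.

\subsection{Related work}

The closest work is \citet{madden2024}. Earlier results with order $\sqrt{nd'}$ neurons used particular activations. \citet{huang2003} fitted $n$ points to arbitrary accuracy with $2\sqrt{n(d'+2)}$ sigmoid neurons in two hidden layers, a count which approaches our layered one as $d'$ grows. \citet{yun2019} interpolated exactly with about $4\sqrt{nd'}$ ReLU neurons. For separated inputs and finitely many label values, ReLU networks can use far fewer than $n$ parameters \citep{vardi2022,yang2026}. This is not possible without separation \citep{siegel2023} or with real labels.

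The standard way to pass from a Jacobian of full rank to interpolation is to subtract a second copy of the network, so that the output vanishes at a regular point of the parameter map \citep{bubeck2020,zhang2021,maddenthram2024,madden2024}. We also look for such a regular zero, but a sharp count leaves no room for a second copy. We replace it in three ways. In Section~\ref{sec:three}, a symmetry makes most Taylor coefficients of the output vanish. In Section~\ref{sec:fixed}, the second copy is a function of one variable and can be compressed. In Section~\ref{sec:deep}, the network computes the same monomial in two different ways, and both computations store data.

Dense wirings appear in the cascade networks of \citet{fahlman1990} and in DenseNets \citep{huang2017}. Recovering powers from a smooth activation by finite differences is classical \citep{pinkus1999}, and approximate squaring and identity neurons are used by \citet{kidger2020}. Expanding a polynomial in powers of $t^k$, with coefficients of degree less than $k$, is the method of \citet{paterson1973}. Asymptotically sharp gate counts with free linear operations are known in Boolean complexity \citep{nechiporuk1962,lupanov1973}.

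\subsection{Organization}

Section~\ref{sec:prelims} states the assumptions and two elementary lemmas. Section~\ref{sec:model} defines the networks and proves the necessary conditions. Sections~\ref{sec:three}, \ref{sec:fixed}, and~\ref{sec:deep} give the constructions for two hidden layers, for any fixed depth, and for unrestricted depth. Section~\ref{sec:deep} can be read directly after Section~\ref{sec:model}. Section~\ref{sec:summary} compares the bounds.

\section{Preliminaries}
\label{sec:prelims}

We write $[n]=\{1,\ldots,n\}$ and use $\delta_{b,e}$ for the Kronecker delta. The inputs of a data set are $X=(x^{(1)},\ldots,x^{(n)})$, and $x_1,\ldots,x_d$ are the coordinates on $\R^d$. A property holds for \emph{generic} $X$ if it holds outside the zero set of a nonzero polynomial. A polynomial of degree less than $0$ is the zero polynomial.

We use two assumptions on the activation $\sigma:\R\to\R$. The second implies the first.
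\begin{itemize}
\item[(A1)] On some open interval $I$, the function $\sigma$ is $C^2$ and not affine.
\item[(A2)] On some open interval $I$, the function $\sigma$ is $C^\infty$ and not a polynomial.
\end{itemize}
Under (A1), fix $\zeta\in I$ with $\sigma''(\zeta)\ne0$. Under (A2), fix $\zeta\in I$ with $\sigma^{(e)}(\zeta)\ne0$ for every $e\ge0$. Such a point exists by the theorem of \citet{corominas1954}: a smooth function on an interval is a polynomial if at each point at least one of its derivatives vanishes. We write $\sigma_e=\sigma^{(e)}(\zeta)/e!$. An activation that is real analytic and not a polynomial near a point satisfies (A2).

\begin{lemma}
\label{lma:monomials}
Let $T$ be the span of $q$ distinct monomials in $x_1,\ldots,x_d$, and let $n\le q$.
\begin{itemize}
\item[(a)] For generic $X$, evaluation at $X$ maps $T$ onto $\R^n$.
\item[(b)] If $d=1$, the same holds whenever the inputs are distinct and positive.
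\item[(c)] If $d=1$, there are $\phi_0,\ldots,\phi_{q-1}\in T$ with $\phi_i(1+t)=t^i+O(t^q)$. In particular, $\rho^{-i}\phi_i(1+\rho t)\to t^i$ uniformly on compact sets as $\rho\to0$.
\end{itemize}
\end{lemma}
\begin{proof}
Any $n$ linearly independent functions have a nonsingular evaluation matrix at some $n$ points. For monomials the determinant is a polynomial in $X$, which gives (a). By Descartes' rule of signs, a nonzero combination of $j$ monomials in one variable has at most $j-1$ positive zeros, counted with multiplicity. Taking $j=n$ gives (b). Taking $j=q$ shows that the map from $T$ to the first $q$ Taylor coefficients at $1$ is injective, hence bijective. This gives (c).
\end{proof}

The next lemma turns local control of Taylor coefficients into approximation of arbitrary polynomials.

\begin{lemma}
\label{lma:scale}
Let $\phi(\theta,t)$ be a smooth real function near $(0,0)\in\R^P\times\R$, and let $0\le D_0<D$ be integers. Let $J(\theta)$ be the vector of Taylor coefficients of $\phi(\theta,\cdot)$ at $0$ of orders $D_0,\ldots,D-1$. Suppose that $J(0)=0$ and that the derivative of $J$ at $0$ is onto. Let $Q$ range over a compact set of polynomials of degree less than $D$. Then, for small $\rho>0$, there are parameters $\theta_\rho$ and polynomials $\tau_\rho$ of degree less than $D_0$, both continuous in $Q$, such that
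\[
\theta_\rho\to0\qquad\text{and}\qquad
\tau_\rho(t)+\rho^{1/2-D}\phi(\theta_\rho,\rho t)\to Q(t)
\]
as $\rho\to0$, uniformly in $Q$ and for $t$ in compact sets.
\end{lemma}
\begin{proof}
The map $J$ has a continuous right inverse $\psi$ near $0$ with $\psi(0)=0$. Write $Q=\sum_iQ_it^i$ and set $c_i=\rho^{D-1/2-i}Q_i$ for $D_0\le i<D$. Then $c=O(\rho^{1/2})$, so we can set $\theta_\rho=\psi(c)$. By Taylor's theorem, with a remainder that is uniform for $\theta$ near $0$,
\[
\rho^{1/2-D}\phi(\theta_\rho,\rho t)=\pi_\rho(t)+\sum_{i=D_0}^{D-1}Q_it^i+O(\rho^{1/2}),
\]
where $\pi_\rho$ has degree less than $D_0$ and is continuous in $Q$. Take $\tau_\rho=\sum_{i<D_0}Q_it^i-\pi_\rho$.
\end{proof}

\section{The network model}
\label{sec:model}

A \emph{dense} network with $L$ hidden layers of widths $m_1,\ldots,m_L$ computes
\[
h_0=x,\qquad h_\ell=\sigma\big(A_\ell(h_0,\ldots,h_{\ell-1})\big)\in\R^{m_\ell}\quad(\ell\in[L]),\qquad
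h(x)=A_{L+1}(h_0,\ldots,h_L)\in\R^{d'}.
\]
Here $\sigma$ acts entrywise, and the coefficients of the affine maps $A_\ell$ are the parameters. In a \emph{layered} network, $A_\ell$ depends only on $h_{\ell-1}$. We count the $N=m_1+\cdots+m_L$ hidden neurons. The layered model is that of \citet{madden2024}, who also counts the $d'$ outputs and has no output bias. One constant neuron can supply that bias. We use one activation throughout to keep the notation short, but the proofs allow a different one in each layer.

A network \emph{interpolates at} $X$ if the map from its parameters to $(h(x^{(i)}))_{i\in[n]}\in\R^{nd'}$ is onto. It interpolates $n$ \emph{generic} points if this holds for generic $X$. It interpolates $n$ \emph{arbitrary} points if this holds whenever the inputs are distinct. The second property does not depend on $d$, because distinct inputs stay distinct under some linear functional and, conversely, the inputs may lie on a line. So for arbitrary points we take $d=1$. After a translation we may also take the inputs to be positive.

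\begin{theorem}
\label{thm:necessary}
Let $\sigma$ be locally Lipschitz. Suppose that, for some $X$, the labels which a network with $N$ hidden neurons can fit form a set of positive measure.
\begin{itemize}
\item[(a)] If the network is layered, then $N\ge\lambda-2d'-2$.
\item[(b)] If it is dense with at most $L$ hidden layers, where $2\le L\le\infty$, then $N\ge\mu_L-2d'-2$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $P$ be the number of parameters. The map from parameters to labels is locally Lipschitz, so $P\ge nd'$.

For (a), let $N_1$ and $N_2$ be the total widths of the odd and even hidden layers. Then
\[
P\le N_1(N_2+d)+(d'+1)N+d'\le(N_1+d'+1)\beta,\qquad\text{where }\beta=N_2+d+d'+1 .
\]
Hence $N+2d'+2\ge nd'/\beta+\beta-d\ge\lambda$.

For (b), let $\kappa=1-1/L\ge1/2$ and $N'=N+2d'+2$. By the Cauchy--Schwarz inequality, $\sum_{\ell<\ell'}m_\ell m_{\ell'}\le\kappa N^2/2$. Therefore
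\[
P\le\frac{\kappa N^2}{2}+N(d+1)+d'(N+d+1)\le\frac{\kappa N'^2}{2}+dN',
\]
and so $N'\ge\mu_L$.
\end{proof}

Our constructions begin with ideal polynomial computations. Let $\Theta$ be compact and let $f:\Theta\times\R^p\to\R^{p'}$ be continuous. A network \emph{emulates} $f$ if, for every compact $K\subset\R^p$ and every $\eta>0$, its parameters can be chosen as continuous functions of $\theta\in\Theta$ so that, on $\Theta\times K$, all pre-activations lie in $I$ and the output is within $\eta$ of $f$. A single function is the case where $\Theta$ is a point.

Emulations can be substituted into one another. Consider an acyclic computation made of affine maps, neurons with pre-activations in $I$, and continuous functions that we call \emph{modules}, all depending continuously on $\theta$. On $\Theta\times K$ every intermediate value stays in a compact set. Since $I$ is open, replacing one module by a sufficiently accurate emulation keeps all pre-activations in $I$ and changes the output arbitrarily little. Replacing the modules one at a time gives a network that emulates the whole computation.

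The following lemma removes the remaining error.

\begin{lemma}
\label{lma:exact}
Let $f(\theta,x)\in\R^{d'}$ be polynomial, and set $F(\theta)=(f(\theta,x^{(i)}))_{i\in[n]}$. Suppose that $F(0)=0$ and that the derivative of $F$ at $0$ is onto $\R^{nd'}$. If a network emulates $f$ on a closed ball $\Theta$ about $0$, then it interpolates at $X$.
\end{lemma}
\begin{proof}
There are a closed ball $B\subset\R^{nd'}$ about $0$, of some radius $\eta>0$, and a continuous $\psi:B\to\Theta$ with $F(\psi(w))=w$. Choose an emulation whose outputs $H(\theta)$ at $X$ satisfy $\|H-F\|\le\eta/2$ on $\Theta$. The map $H$ is continuous. If $\|y\|\le\eta/2$, then $w\mapsto w-H(\psi(w))+y$ maps $B$ into itself. By Brouwer's theorem it has a fixed point, and there $H(\psi(w))=y$. Scaling the output map gives all other $y$.
\end{proof}

In particular, suppose a network emulates all $d'$-tuples of linear combinations of $n$ fixed distinct monomials, with coefficients in a ball. Then it interpolates $n$ generic points, by Lemma~\ref{lma:monomials}(a).

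\section{Two hidden layers}
\label{sec:three}

We assume (A2) in this section and the next. The first layer will produce powers of the input, by a standard argument.

\begin{lemma}
\label{lma:powers}
One layer of $k$ neurons emulates $t\mapsto(t,t^2,\ldots,t^k)$, without skip connections.
\end{lemma}
\begin{proof}
Take distinct $\alpha_1,\ldots,\alpha_k>0$. By the Vandermonde determinant there are $c_{b,j}$ with $\sum_jc_{b,j}\sigma_e\alpha_j^e=\delta_{b,e}$ for $b,e\in[k]$. Then, uniformly on compact sets,
\begin{align}
\label{eq:powers}
\eps^{-b}\sum_{j=1}^kc_{b,j}\big(\sigma(\zeta+\eps\alpha_jt)-\sigma(\zeta)\big)=t^b+O(\eps).
\end{align}
Now let $\eps\to0$.
\end{proof}

We call the case $k=1$ an \emph{identity neuron}. In the second layer we start from pre-activations that depend only on $t^k$. Then only every $k$th Taylor coefficient of the output can be nonzero, and the output weights alone can cancel those coefficients. The hidden weights remain free to control all the others.

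\begin{lemma}
\label{lma:block}
Let $k,r\ge1$ and $e_0\ge0$. The polynomials of degree less than $k(e_0+r)$, with coefficients in any compact set, are emulated by expressions
\[
\tau(t)+\sum_{j=1}^{r+1}v_j\,\sigma\big(w_j(t)\big),
\]
where $\tau$ and the $w_j$ are polynomials with $\deg\tau<ke_0$ and $\deg w_j\le k$.
\end{lemma}
\begin{proof}
Consider the $r\times(r+1)$ matrix $(j^e)$, with $e_0\le e<e_0+r$ and $j\in[r+1]$. All its maximal minors are nonzero, so it has a null vector $v^*$ with no zero entry. Define
\[
\phi(\theta,t)=\sum_{j=1}^{r+1}(v_j^*+\theta_{j,0})\,
\sigma\Big(\zeta+jt^k+\sum_{i=1}^{k-1}\theta_{j,i}t^i\Big).
\]
Let $J_{e,i}(\theta)$ be its Taylor coefficient of order $ke+i$, for $e_0\le e<e_0+r$ and $0\le i<k$.

At $\theta=0$ the function depends only on $t^k$, so $J_{e,i}(0)=0$ for $i\ge1$. Also $J_{e,0}(0)=\sigma_e\sum_jv_j^*j^e=0$. At $\theta=0$ we have $\partial J_{e,i}/\partial\theta_{j,i'}=0$ for $i\ne i'$, while
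\[
\frac{\partial J_{e,0}}{\partial\theta_{j,0}}=\sigma_e\,j^e,
\qquad
\frac{\partial J_{e,i}}{\partial\theta_{j,i}}=(e+1)\sigma_{e+1}\,j^e\,v_j^*\quad(1\le i<k).
\]
So the derivative of $J$ is block diagonal, with $k$ blocks of rank $r$, and it is onto. Apply Lemma~\ref{lma:scale} with $D_0=ke_0$ and $D=k(e_0+r)$. The pre-activations tend to $\zeta$ as $\rho\to0$, so they lie in $I$.
\end{proof}

\begin{theorem}
\label{thm:three}
Assume (A2), and let $n,d'\in\N$. There is a layered network with two hidden layers and at most
\[
2\sqrt{nd'}+2d'+1
\]
hidden neurons that emulates any compact set of $d'$-tuples of univariate polynomials of degree less than $n$. It interpolates $n$ arbitrary points.
\end{theorem}
\begin{proof}
Let $k=\lceil\sqrt{nd'}\rceil$ and $r=\lceil n/k\rceil$. Use Lemma~\ref{lma:powers} for the first layer. For the second, use Lemma~\ref{lma:block} with $e_0=0$ once for each output. Then $\tau=0$, so there are no skip connections. The number of neurons is $k+d'(r+1)\le2\sqrt{nd'}+2d'+1$. The last claim follows from Lagrange interpolation and Lemma~\ref{lma:exact}.
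\end{proof}

\section{Any fixed number of hidden layers}
\label{sec:fixed}

To make use of every weight, a hidden layer has to do two jobs. Its incoming weights must store labels, and its outputs must be useful features for later layers. The next lemma does both. The stored quantities enter as perturbations too small to disturb the features. Reading them requires subtracting the unperturbed layer. That layer depends on one variable, so Theorem~\ref{thm:three} can reproduce the required sums with far fewer neurons.

\begin{lemma}
\label{lma:layer}
Let $r\ge1$ and $m=d'r$. Consider the module with real inputs $p$ and $U_{g,b}$, for $g\in[d']$ and $0\le b<r$, and with outputs
\[
p,p^2,\ldots,p^m\qquad\text{and}\qquad Y_g=\sum_{b=0}^{r-1}U_{g,b}\,p^b\quad(g\in[d']).
\]
It is emulated by a \emph{main layer} of $m$ neurons together with a separate \emph{correction network}, with the following properties.
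\begin{itemize}
\item[(a)] The correction network is layered, reads only $p$, and has at most $7\sqrt{md'}$ neurons in two hidden layers.
\item[(b)] The powers are read as affine functions of the main layer.
\item[(c)] Each $Y_g$ is read as a linear function of the main layer plus an output of the correction network.
\end{itemize}
\end{lemma}
\begin{proof}
Take $m$ distinct positive numbers $\alpha_{g,j}$, for $g\in[d']$ and $j\in[r]$. Choose $\gamma_{g,b,j}$ with
\[
\sum_{j=1}^r\gamma_{g,b,j}(e+1)\sigma_{e+1}\alpha_{g,j}^e=\delta_{b,e}\qquad(0\le b,e<r).
\]
All estimates below are uniform for $(p,U)$ in a compact set. Expanding $\sigma'$ at $\zeta$ gives
\begin{align}
\label{eq:derivative}
\eps^{-b}\sum_{j=1}^r\gamma_{g,b,j}\,\sigma'(\zeta+\eps\alpha_{g,j}p)=p^b+O(\eps).
\end{align}
The main layer consists of the neurons
\[
z_{g,j}=\sigma(\zeta+\eps\alpha_{g,j}p+u_{g,j}),
\qquad\text{where}\qquad
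u_{g,j}=\sum_{b=0}^{r-1}\eps^{2m-b}\gamma_{g,b,j}U_{g,b}.
\]
Since $r\le m$, we have $u_{g,j}=O(\eps^{m+1})$. Hence Eq.~\eqref{eq:powers}, applied to all $m$ neurons, still recovers $p,\ldots,p^m$ with error $O(\eps)$.

Next, expand to first order in $u_{g,j}$ and use Eq.~\eqref{eq:derivative}. The quadratic remainder is $O(\eps^{2m+2})$, so
\[
\sum_{j=1}^rz_{g,j}=\sum_{j=1}^r\sigma(\zeta+\eps\alpha_{g,j}p)+\eps^{2m}Y_g+O(\eps^{2m+1}).
\]
Let $Q_g(p)$ be the Taylor polynomial of degree $2m$ of the sum on the right. It differs from that sum by $O(\eps^{2m+1})$. Therefore
\[
Y_g=\eps^{-2m}\sum_{j=1}^rz_{g,j}-\eps^{-2m}Q_g(p)+O(\eps).
\]
Fix a small $\eps$, and then emulate the $d'$ polynomials $-\eps^{-2m}Q_g$ by Theorem~\ref{thm:three}. This takes at most $2\sqrt{(2m+1)d'}+2d'+1\le7\sqrt{md'}$ neurons.
\end{proof}

We first apply the lemma to layered networks.

\begin{theorem}
\label{thm:layered}
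Assume (A2), and let $n,d,d',L\in\N$ with $L\ge2$. There is a layered network with $L$ hidden layers and at most
\[
\lambda+C\big(\sqrt{\lambda d'}+Ld'\big)
\]
hidden neurons that interpolates $n$ generic points. Here $C$ is an absolute constant.
\end{theorem}
\begin{proof}
Each layer after the second can consist of $d'$ identity neurons, so we describe only the first two. If $d=1$, use Theorem~\ref{thm:three}. Suppose $d\ge2$. Let $\beta=\max\{d,\sqrt{nd'}\}$ and
\[
r_1=\lceil n/\beta\rceil,\qquad r_2=\lceil(\beta-d+2)/d'\rceil,\qquad m_1=d'r_1,\qquad m_2=d'r_2 .
\]
Then $m_1+m_2\le\lambda+2d'+2$.

We use two modules from Lemma~\ref{lma:layer}. The first has $r=r_1$ and $p=x_1$, and its $U_{g,b}$ are arbitrary linear forms in $x_3,\ldots,x_d$. The second has $r=r_2$ and $p=x_2$. Its $U_{g,b}$ are arbitrary polynomials in $x_1$ of degree less than $m_1$, formed from the powers that the first module supplies. Output $g$ is the sum of the two $Y_g$. It is an arbitrary combination of the monomials
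\[
x_1^bx_i\quad(0\le b<r_1,\ 3\le i\le d)
\qquad\text{and}\qquad
x_1^ax_2^b\quad(0\le a<m_1,\ 0\le b<r_2).
\]
There are $r_1(d-2+m_2)\ge n$ of these, so Lemmas~\ref{lma:monomials} and~\ref{lma:exact} apply.

It remains to check the wiring. Place the two main layers in hidden layers $1$ and $2$, respectively. Each correction network reads an input coordinate and occupies layers $1$ and $2$. One identity neuron in layer $1$ passes $x_2$ to the second main layer. In layer $2$, another $d'$ identity neurons pass the contribution of the first main layer to the output. The network is then layered, and it has at most $m_1+m_2+7\sqrt{m_1d'}+7\sqrt{m_2d'}+d'+1$ hidden neurons.
\end{proof}

With skip connections, every pair of layers contributes its own set of monomials.

\begin{theorem}
\label{thm:dense}
Assume (A2), and let $n,d,d',L\in\N$ with $L\ge2$. There is a dense network with $L$ hidden layers and at most
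\[
\mu_L+7\sqrt{Ld'\mu_L}+25Ld'
\]
hidden neurons that interpolates $n$ generic points. If $d=1$, it interpolates $n$ arbitrary points.
\end{theorem}
\begin{proof}
Let $r=\lceil\mu_L/(Ld')\rceil+5$ and $m=d'r$. Then $L(r-1)\ge\mu_L/d'$ and $m-1\ge\mu_L/L+4$. By Eq.~\eqref{eq:mu},
\begin{align}
\label{eq:count}
(r-1)\Big(L(d-2)+\binom L2(m-1)\Big)\ge\frac{\mu_L}{d'}\Big(d+\frac{L-1}{2L}\mu_L\Big)=n .
\end{align}
Define $\xi_\ell=x_1^{m^{\ell-1}}$ for $\ell\in[L-1]$. For $\ell\in[L]$, define the set of monomials
\[
W_\ell=\{x_i\mid 3\le i\le d\}\cup\{\xi_{\ell'}^a\mid 1\le\ell'<\ell,\ 1\le a<m\}.
\]
For each $\ell\in[L-1]$, use a module from Lemma~\ref{lma:layer} with $p=\xi_\ell$ and with arbitrary $U_{g,b}$ in the span of $W_\ell$. These inputs are affine functions of $x$ and of the powers from earlier modules, because $\xi_{\ell+1}=\xi_\ell^m$. So the main layer fits in hidden layer $\ell$, and the correction network fits in layers $\ell$ and $\ell+1$. Each $Y_g$ is added to output $g$. We finish layer $L$ in one of two ways.

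First suppose $d\ge2$. Set $\xi_L=x_2$, and use one more module, with $p=\xi_L$ and with $U_{g,b}$ in the span of $W_L$. Its main layer lies in layer $L$. Its correction network reads only $x_2$, so we can place it in layers $1$ and $2$. Each output can now be any combination of the monomials
\begin{align}
\label{eq:monomials}
\xi_\ell^b\,w\qquad(\ell\in[L],\ 1\le b<r,\ w\in W_\ell).
\end{align}
These are distinct. Indeed, $\ell=L$ exactly when $x_2$ occurs, and then $b$ is its exponent. Otherwise $\ell$ and $b$ are the position and the value of the leading base-$m$ digit of the exponent of $x_1$. Their number is the left side of Eq.~\eqref{eq:count}, so Lemmas~\ref{lma:monomials} and~\ref{lma:exact} apply.

Now suppose $d=1$. Call the input $t$, and feed $x_1=1+\rho t$ to the first $L-1$ modules. Let
\[
k=(L-1)(m-1)\qquad\text{and}\qquad R=(r-1)(m-1)\binom{L-1}{2}.
\]
Layer $L$ can read any combination of the $k+1$ monomials in $\{1\}\cup W_L$. Each output can read any combination of the $R$ monomials in Eq.~\eqref{eq:monomials} that have $\ell<L$. Let $\rho\to0$ and apply Lemma~\ref{lma:monomials}(c) to both sets. It follows that these modules emulate
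\[
t\mapsto\big(t,\ldots,t^k,\ \tau_1(t),\ldots,\tau_{d'}(t)\big),
\]
where the $\tau_g$ range over any compact set of polynomials of degree less than $R$. The powers are available to layer $L$, and the $\tau_g$ are available to the output. Add $r+1$ neurons per output to layer $L$, and apply Lemma~\ref{lma:block} with $e_0=\lfloor R/k\rfloor$. The network then emulates all $d'$-tuples of polynomials of degree less than
\[
k(e_0+r)\ge R+k(r-1)=(r-1)(m-1)\binom L2\ge n .
\]
By Lemma~\ref{lma:exact}, it interpolates $n$ arbitrary points.

In both cases there are at most $Lm+d'+7L\sqrt{md'}$ hidden neurons. The stated bound follows from $Lm\le\mu_L+6Ld'$.
\end{proof}

\section{Unrestricted depth}
\label{sec:deep}

We now assume only (A1). With a skip connection, one neuron emulates a squaring, since
\begin{align}
\label{eq:square}
\frac{\sigma(\zeta+\eps t)-\sigma_0-\eps\sigma_1t}{\eps^2\sigma_2}\to t^2
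\end{align}
uniformly on compact sets as $\eps\to0$. So a dense network with $N$ neurons emulates any computation made of affine maps and $N$ squarings.

The construction rests on the fact that squaring commutes with cubing:
\[
\big(x^{2^s}\big)^3-\big(x^3\big)^{2^s}=0 .
\]
This computes zero with two chains of $s$ squarings and a constant number of other operations. Unlike two copies of one network, the two chains pass through different monomials. Suppose we add a connection from a neuron that holds $x^c$ to the neuron that squares $x^a$. The derivative of the output with respect to the new weight is a multiple of $x^{3\cdot2^s-a+c}$. Nearly all of the differences $a-c$ are distinct, so nearly every connection adds one to the rank of the Jacobian. For vector labels we use one pair of chains per output and let every chain read all the others.

\begin{theorem}
\label{thm:deep}
Assume (A1), and let $n,d,d'\in\N$. There is a dense network with at most
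\[
\sqrt{2nd'+d^2}-d+20d'
\]
hidden neurons that interpolates $n$ generic points. If $d=1$, it interpolates $n$ arbitrary points.
\end{theorem}
\begin{proof}
Let $s=\lceil\mu_\infty/(2d')\rceil+2$. For $g\in[d']$, let $p_g=6d'+2g-1$, and let $S=\{p_g,3p_g\mid g\in[d']\}$. The set $S$ consists of $2d'$ distinct odd numbers, and
\begin{align}
\label{eq:seeds}
\max S=24d'-3<4p_g\qquad\text{for all }g\in[d'].
\end{align}
For each $q\in S$, define a chain by $z_{q,0}=x_1^q$ and
\[
z_{q,j+1}=\Big(z_{q,j}+\sum_{i=2}^d\theta_{q,j}^{\,i}\,x_i+\sum_{q'\in S}\sum_{j'=0}^{j-2}\theta_{q,j}^{\,q',j'}z_{q',j'}\Big)^2\qquad(0\le j<s).
\]
The outputs are
\[
f_g(\theta,x)=z_{p_g,s}^3-z_{3p_g,s}\qquad(g\in[d']).
\]

First, we count squarings. A product costs two, by $4uv=(u+v)^2-(u-v)^2$, so a cube costs three. Computing $x_1^2$ and then $x_1^3,x_1^5,\ldots,x_1^{8d'-1}$ costs $8d'-1$ squarings and gives every $x_1^{p_g}$. The $d'$ cubes at the start and the $d'$ cubes at the end cost $6d'$. The chains cost $2d's\le\mu_\infty+6d'$. By Eq.~\eqref{eq:square}, a dense network with at most $\mu_\infty+20d'$ neurons emulates $f$.

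Second, we compute the Jacobian at $\theta=0$. There $z_{q,j}=x_1^{q2^j}$, so $f(0,x)=0$ for every $x$. Fix $g$ and $q\in\{p_g,3p_g\}$. Vary one weight in the formula for $z_{q,j+1}$ while keeping all other weights zero, and let $w$ be the monomial that this weight multiplies. Only chain $q$ changes, so only $f_g$ changes. The partial derivative of $f_g$ is
\[
c\,2^{s-j}\,x_1^{E-q2^j}\,w,\qquad\text{where }E=3p_g2^s ,
\]
with $c=3$ if $q=p_g$ and $c=-1$ if $q=3p_g$. So the Jacobian is block diagonal with one block per output. Up to nonzero factors, the columns of block $g$ are the monomials
\[
x_1^{E-q2^j}x_i\qquad\text{and}\qquad x_1^{E-(q2^j-q'2^{j'})},
\]
where $q\in\{p_g,3p_g\}$, $0\le j<s$, $2\le i\le d$, $q'\in S$, and $0\le j'\le j-2$.

Third, we show that these monomials are distinct. For the first kind, $q2^j$ determines $q$ and $j$ because $q$ is odd. For the second kind, write
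\[
q2^j-q'2^{j'}=2^{j'}\big(q2^{j-j'}-q'\big).
\]
The factor in parentheses is odd, so the difference determines both $j'$ and that factor. Now $q2^{j-j'}$ is a multiple of $4p_g$, and $0<q'<4p_g$ by Eq.~\eqref{eq:seeds}. Reducing modulo $4p_g$ therefore determines $q'$. Then $q2^j$ is determined, and so are $q$ and $j$.

Finally, the number of monomials in each block is
\[
2s(d-1)+2d'(s-1)(s-2)\ \ge\ 2(s-2)d+2d'(s-2)^2\ \ge\ \frac{1}{d'}\Big(d\mu_\infty+\frac{\mu_\infty^2}{2}\Big)=n .
\]
The first inequality holds because its two sides differ by $2(d'-1)(s-2)+4(d-1)$. The second holds because $2d'(s-2)\ge\mu_\infty$. By Lemma~\ref{lma:monomials}, all blocks have rank $n$ at generic $X$, and at all distinct positive inputs if $d=1$. Lemma~\ref{lma:exact} completes the proof.
\end{proof}

The same idea applies when each neuron multiplies two affine functions of the input and of earlier neurons. Call this a \emph{product network}. Its number of neurons is the number of nonscalar multiplications in the sense of \citet{paterson1973}, who evaluated polynomials of degree $n$ with $\sqrt{2n}+O(\log n)$ of them. Their evaluation is exact. For interpolation, and for approximation of polynomials, we can give the minimum up to an additive constant.

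\begin{theorem}
\label{thm:product}
Let $d=d'=1$. A product network with at most $\sqrt n+23$ neurons interpolates $n$ arbitrary points and approximates every real polynomial of degree less than $n$ arbitrarily well, coefficientwise. Either property requires more than $\sqrt n-2$ neurons.
\end{theorem}
\begin{proof}
A product network with $N$ neurons has $N^2+4N+2<(N+2)^2$ parameters. Its values and its coefficients are polynomial in the parameters. If there are fewer than $n$ parameters, then any $n$ such quantities satisfy a nonzero polynomial equation. This proves the lower bound.

For the upper bound, let $F_0=0,F_1=1,F_2=1,\ldots$ be the Fibonacci numbers, and let $s=\lceil\sqrt n/2\rceil+11$. For $q\in\{1,2\}$, set $z_{q,1}=z_{q,2}=x^q$ and
\[
z_{q,j+1}=(z_{q,j}+u_{q,j})(z_{q,j-1}+v_{q,j-1})\quad(2\le j<s),
\qquad
f=z_{1,s}^2-z_{2,s}+z_{1,s-1}^2-z_{2,s-1}.
\]
For $10\le j\le s-2$, let $u_{q,j}$ and $v_{q,j}$ be arbitrary combinations of the $z_{q',j'}$ with $q'\in\{1,2\}$ and $4\le j'\le j-6$. For other $j$, let them be zero. This uses $2s-1\le\sqrt n+23$ products. When the weights are zero, $z_{q,j}=x^{qF_j}$ and $f=0$.

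Let $E=2F_s$, $E'=2F_{s-1}$, $a=qF_j$, and $c=q'F_{j'}$. An unperturbed chain satisfies $z_{q,s}=z_{q,i}^{F_{s-i+1}}z_{q,i-1}^{F_{s-i}}$. Hence the derivatives of $f$ at zero with respect to the weights of $z_{q',j'}$ in $u_{q,j}$ and in $v_{q,j}$ are nonzero multiples of
\[
\big(F_{s-j}x^E+F_{s-j-1}x^{E'}\big)x^{c-a}
\qquad\text{and}\qquad
\big(F_{s-j-1}x^E+F_{s-j-2}x^{E'}\big)x^{c-a}.
\]
By Cassini's identity, their span contains $x^{E-a+c}$ and $x^{E'-a+c}$.

For $j\ge4$ we have $3/2\le F_{j+1}/F_j\le5/3$. So the numbers $qF_j$ with $j\ge4$ are distinct, and consecutive ones have ratio at least $6/5$. Also $c<a/6$, because $F_{j'+6}\ge13F_{j'}$. Therefore $a-c$ determines $a$ and $c$. Since $0<a-c<E-E'$, the span of the derivatives contains $4(s-10)(s-11)\ge n$ distinct monomials. Interpolation follows from Lemma~\ref{lma:monomials}(b), the implicit function theorem, and scaling of the output. Approximation follows from Lemma~\ref{lma:monomials}(c) and Lemma~\ref{lma:scale}, applied to $f(\theta,1+t)$ with $D_0=0$ and $D=n$. The approximants have bounded degree, so they converge coefficientwise.
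\end{proof}

\section{Necessary and sufficient numbers of neurons}
\label{sec:summary}

Let $N^{\mathrm{lay}}_L$ and $N^{\mathrm{den}}_L$ be the least numbers of hidden neurons with which a layered or a dense network with at most $L$ hidden layers interpolates $n$ generic points. The value $L=\infty$ means that the depth is unrestricted.

\begin{theorem}
\label{thm:summary}
Let $\sigma$ be locally Lipschitz.
\begin{itemize}
\item[(a)] Under (A1), for all $n,d,d'\in\N$,
\[
-2d'-2\ \le\ N^{\mathrm{den}}_\infty-\big(\sqrt{2nd'+d^2}-d\big)\ \le\ 20d' .
\]
\item[(b)] Under (A2), for every fixed $L\ge2$, as $n\to\infty$ with $d,d'=o(n)$,
\[
N^{\mathrm{den}}_L=(1+o(1))\,\mu_L\qquad\text{and}\qquad N^{\mathrm{lay}}_L=(1+o(1))\,\lambda .
\]
\item[(c)] For arbitrary points in any input dimension, (a) and (b) hold with $d$ replaced by $1$. Under (A2), the layered minimum is then within $2d'+3$ of $2\sqrt{nd'}$, for all $n$, $d'$, and $2\le L\le\infty$.
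\end{itemize}
\end{theorem}
\begin{proof}
All the lower bounds come from Theorem~\ref{thm:necessary}. The upper bound in (a) is Theorem~\ref{thm:deep}. For (b), use Theorems~\ref{thm:layered} and~\ref{thm:dense}. Their error terms, and that of Theorem~\ref{thm:necessary}, are of lower order once $\mu_L/d'$ and $\lambda/d'$ tend to infinity. By Eqs.~\eqref{eq:mu} and~\eqref{eq:lambda}, both ratios are at least $n/(d+\sqrt{nd'})$, which tends to infinity. For (c), use the cases $d=1$ of Theorems~\ref{thm:dense} and~\ref{thm:deep}, together with Theorem~\ref{thm:three}.
\end{proof}

So, in low input dimension, the necessary number $\sqrt{2nd'}$ of \citet{madden2024} is the true answer for general feedforward networks, and layered networks need $\sqrt2$ times as many neurons. Without skip connections, layers beyond the second save nothing to leading order. With them, every further layer lowers the leading constant, from $2$ at $L=2$ to $\sqrt3$ at $L=3$ and toward $\sqrt2$.

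The long chains in Theorem~\ref{thm:deep} cannot be avoided. For $d=1$ we have $\mu_L\ge\sqrt{2nd'}\,(1+1/(2L))-2$. Hence a network with $\sqrt{2nd'}+O(d')$ neurons needs $L=\Omega(\sqrt{n/d'})$, which is the order of the chain length $s$.

\section{Conclusion}

For layered networks, for dense networks of each fixed depth, and for general feedforward networks, the number of neurons needed for interpolation is the one predicted by counting parameters. In the last case the prediction is accurate to a constant per output coordinate, and it holds for polynomial activations as well.

Our results do not cover piecewise linear activations such as ReLU, which fail (A1). They also do not determine the leading constant when $d'$ is proportional to $n$. Finally, the constructions use exact real arithmetic and weights of very different sizes. It would be interesting to know how many additional neurons are needed when the weights must be of moderate size.

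\end{document}
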